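# The frontier between bias and design effect for survey weights with an unknown interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollsters usually build one set of weights without looking at outcomes, and accept a larger design effect in exchange for less non-response bias from interactions. We ask how much bias reduction a design effect can buy. Our model has Poisson response with bounded overlap, order $n$ respondents, and polylogarithmically many binary covariates. The population is a known regular fraction of the factorial, which includes the case of independent fair covariates. Outcomes are bounded, and their mean depends on one unknown cross-classification with $s$ cells, where $n^a\le s\le n^{1-a}$.

For $\exp\{(\log\log n)^3\}\le D\le s$, we construct signed weights with design effect at most $D$ and worst-case squared bias at most $(s/n)\exp(-c\sqrt{\log D})$. We also construct a population on which no outcome-independent weights do better, apart from the value of $c$. For independent covariates, the lower bound holds with an extra factor $\sqrt{\log\log n}$ in the exponent. These lower bounds cover multilevel calibration under any outcome-independent tuning. Finally, for independent covariates, minimizing imbalance is suboptimal. Weights with nearly minimax error must have worst-case squared Euclidean imbalance at least $n^{c/\log\log n}$ times that of the true inverse propensity weights.

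## 1 Introduction

The interaction that biases a poll is often identified only after the poll has missed. The weights, however, are fixed in advance and shared by every question on the survey, so they must protect against many interactions at once. Ben-Michael, Feller, and Hartman (2021) propose *multilevel calibration* for this purpose. It rakes on the margins and spends effective sample size on approximately balancing higher-order interactions. They also propose *double regression with post-stratification* (DRP). With a multilevel outcome model and fixed hyper-parameters, DRP is again a weighting estimator, and its weights may be negative.

Their asymptotic theory requires far fewer cells than respondents. The case that motivates the method is the opposite one, and it raises a basic question. If we tolerate a design effect of $D$, how small can any weights make the bias?

We answer this question when the outcome depends on one unknown table with $s$ cells. Bounded balancing weights have squared bias at most $s/n$, up to logarithms. Under the assumptions of Section 2, and for $\exp\{(\log\log n)^3\}\le D\le s$, we show that the smallest worst-case squared bias in the least favorable population is

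$$
\frac sn\exp\left\{-\Theta\big(\sqrt{\log D}\big)\right\}.
$$

In this range, reducing the squared bias by a factor $\Lambda$ below $s/n$ costs a design effect of $\exp\{\Theta(\log^2\Lambda)\}$. The gain can exceed every power of $\log n$, but it never reaches a power of $n$.

The gain does not come from better balance. With independent covariates, large weights force large imbalance in some table. The best weights accept large imbalances in each sample and arrange for them to cancel across samples.

Section 2 gives the model and reviews earlier work. Section 3 states the lower bounds, and Section 4 constructs the matching weights. Section 5 compares them to weights that minimize imbalance, and Section 6 discusses limitations. All proofs are in Appendix A.

### 1.1 The 2016 polling example

Ben-Michael et al. (2021) re-weight 2,062 respondents on eight covariates, which define over 12,000 cells. They single out the table of race, education, and region as important. Any one such table could be post-stratified, or nearly so, but all of them together cannot. They choose their tuning parameter by plotting imbalance against effective sample size. We study an asymptotic version of this plot, with bias in place of imbalance and with every outcome-independent weighting method allowed to compete.

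## 2 Background and setup

### 2.1 Notation and estimands

Each unit has $d$ binary covariates $x\in\{\pm1\}^d$. A *table* $T$ is a set of $K$ covariates, and has $s=2^K$ cells.

**Assumption 1 (Population).** The population distribution $P$ is known and is uniform on a *regular fraction* $\mathcal X$, that is, a subgroup of $\{\pm1\}^d$ under coordinatewise multiplication.

We write $J=|\mathcal X|$ for the number of non-empty cells, and refer to $\mathcal X=\{\pm1\}^d$ as *independent covariates*. For functions on $\mathcal X$, $Pf$ is the population mean, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are taken in $L^2(P)$.

The *interactions* are the functions $\chi_S(x)=\prod_{j\in S}x_j$. On $\mathcal X$, any two are equal or orthogonal, and the $J$ distinct ones form an orthonormal basis. For a set $\mathcal A$ of interactions, $\Pi_{\mathcal A}$ is the projection onto their span. We let $\mathcal I_T=\{\chi_S:S\subseteq T\}$, $\Pi_T=\Pi_{\mathcal I_T}$, and $\|g\|_*=\max_T\|\Pi_Tg\|$.

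**Assumption 2 (Response and outcomes).** The respondent counts $n_x$ are independent Poisson variables with means $n\,r(x)/J$. The function $r$ is unknown and satisfies $1/\Gamma\le r\le\Gamma$. Given the respondents' covariates $X_1,\dots,X_N$, the outcomes $Y_i\in[-1,1]$ are independent, with a law that depends only on $X_i$. Their conditional mean $f$ depends only on the covariates in one unknown table.

This is the usual limit of independent response with small response probabilities, with outcomes missing at random within cells. The estimand is $Pf$.

**Assumption 3 (Growth).** With $\ell=\log n$, we have $n^a\le s\le n^{1-a}$ and $\ell^3\le d\le\ell^\nu$.

The numbers $a\in(0,1/2)$, $\nu\ge3$, and $\Gamma>1$ are fixed, and positive constants $c,C$ depend only on them. **Every result assumes Assumptions 1–3 and that $n$ is sufficiently large.**

By *weights* we mean real numbers $\gamma_1,\dots,\gamma_N$ that are computed without the outcomes. They may use all respondents' covariates, the quantities $(P,n,K,\Gamma)$, and independent randomization. They need not be non-negative or sum to one. Their worst-case design effect, bias, and mean square error are

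$$
\operatorname{deff}(\gamma)=\sup_r\, n\,\mathbb E\sum_i\gamma_i^2,\qquad
B(\gamma)=\sup_{r,f}\Big|\mathbb E\sum_i\gamma_if(X_i)-Pf\Big|,\qquad
R(\gamma)=\sup\mathbb E\Big(\sum_i\gamma_iY_i-Pf\Big)^2,
$$

where the suprema are over Assumption 2. Since outcomes may be independent fair signs,

$$
R(\gamma)\ge\max\{B(\gamma)^2,\ \operatorname{deff}(\gamma)/n\}.\tag{1}
$$

### 2.2 Review: Balancing weights and higher-order corrections

Balancing methods control an upper bound on the bias conditional on the sample (Zubizarreta, 2015; Athey, Imbens, and Wager, 2018; Hirshberg and Wager, 2021). Here a natural bound is the Euclidean imbalance in the worst table,

$$
I(\gamma)^2=\max_T\sum_{\chi\in\mathcal I_T}\Big(\sum_i\gamma_i\chi(X_i)-P\chi\Big)^2,\qquad \operatorname{Imb}(\gamma)=\sup_r\mathbb E\,I(\gamma)^2 .
$$

The standard comparison with inverse propensity weights gives a baseline.

**Proposition 1.** The true inverse propensity weights $1/\{n\,r(X_i)\}$ have $\operatorname{Imb}\le Cds/n$. Weights that minimize $I$ over $[0,\Gamma/n]^N$ have $\operatorname{deff}\le\Gamma^3$, $\operatorname{Imb}\le Cds/n$, and $R\le Cds/n$.

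Conditional on the design, the trade-off between bias and variance is a convex program (Donoho, 1994; Armstrong, Kolesár, and Kwon, 2020). It is also known that linear estimators pay for the convex hull of a non-convex model (Cai and Low, 2004), an idea that we use. Conditional bounds do not settle our question, because they allow $f$ to be chosen after the sample is drawn. Cytrynbaum (2026) makes the same distinction for experimental designs. In our model it changes the rate.

The closest work on the unconditional problem uses higher-order influence functions, which estimate terms of a Neumann series without bias (Robins, Li, Tchetgen Tchetgen, and van der Vaart, 2008). Kong and Valiant (2018) use such polynomials to estimate explained variance with fewer observations than features, and they prove lower bounds at fixed accuracy for Gaussian designs. Celentano and Wainwright (2023) study missing data with proportionally many covariates. Zeng, Balakrishnan, Han, and Kennedy (2024) study a single large table. In these problems the outcome model is one known linear space. In ours there are superpolynomially many candidate spaces, and the weights must find the ones that need correcting without seeing any outcome. To our knowledge, neither bound on the resulting frontier has appeared before.

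## 3 Lower bounds: what a design effect can buy

**Theorem 1.** Let $3\le D\le s$.

(a) There is a regular fraction, depending on $D$, with $J\le n\exp(C\sqrt{\log D})$ non-empty cells, on which all weights with $\operatorname{deff}(\gamma)\le D$ satisfy

$$
B(\gamma)^2\ge \ell^{-C}\,\frac sn\exp\big(-C\sqrt{\log D}\big).
$$

(b) With independent covariates, all weights with $\operatorname{deff}(\gamma)\le D$ satisfy

$$
B(\gamma)^2\ge \ell^{-C}\,\frac sn\exp\big(-C\sqrt{\log D\cdot\log\ell}\big).
$$

The theorem applies to raking, to multilevel calibration with any outcome-independent tuning, and to DRP with a multilevel model whose hyper-parameters do not use the outcomes. Ben-Michael et al. (2021) prove asymptotic normality under conditions that imply $J=O(n^\alpha)$ for some $\alpha<1$. Part (a) with $D=s$, together with (1), gives a population with only $n^{1+o(1)}$ non-empty cells on which no weights are uniformly root-$n$ consistent.

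Both parts start from the same calculation. Suppose non-response is spread over $tn$ interactions, or roughly $tn/s$ tables. Weights with design effect $D$ can then afford corrections only up to order about $m=\log D/\log t$. This leaves a total squared bias of about $e^{-Cm}$, or $(s/n)\,t^{-1}e^{-Cm}$ per table. The least favorable choice is $\log t\approx\sqrt{\log D}$.

In part (a), we arrange that every function of the cell is an average of functions of tables. We can then match moments, as Wu and Yang (2019) do for support size.

With independent covariates this reduction is unavailable, and part (b) needs a different construction. We hide $m$ Gaussian fields in the tables and let non-response link each field only to its neighbors. This resembles the tridiagonal instances used in lower bounds for gradient methods (Nesterov, 2004). The posterior means then satisfy an approximate linear recursion. It shows that the information about the last field, once its neighbors are accounted for, decays geometrically along the chain.

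## 4 Matching weights: removing bias without balancing

Let $\eta=\Gamma^{-2}$ and $\rho=1-\Gamma^{-3}$, so that $0\le1-\eta r\le\rho$. The ideal weight function is $1/r=\eta\sum_{j\ge0}(1-\eta r)^j$. Estimating these terms cell by cell is too noisy, so we *compress* each term before forming the next.

Set $y_0=1$. Given $y_j$, choose a substitute $h_j$ and set $y_{j+1}=(1-\eta r)h_j$. Since $\eta rh_j=h_j-y_{j+1}$, the function $u=\eta\sum_{j<m}h_j$ satisfies

$$
ru-1=\sum_{j<m}(h_j-y_j)-y_m.\tag{2}
$$

The substitute therefore only has to be close to $y_j$ within each table. We take $h_j=\Pi_{\mathcal A_j}y_j+v_j$, where $\mathcal A_j$ is a small set of interactions and $v_j$ is a known function that removes any spikes created by the projection.

We split the respondents at random into $n/b$ batches. These are independent Poisson samples with $b$ in place of $n$. Each batch gives an unbiased estimate $\hat r(x)$ of $r(x)$, namely $J/b$ times its count in cell $x$. Using a fresh batch at each step, define

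$$
\hat y_0=1,\qquad \hat h_j=\Pi_{\mathcal A_j}\hat y_j+v_j,\qquad \hat y_{j+1}=(1-\eta\hat r_j)\hat h_j,\qquad \hat u=\eta\sum_{j<m}\hat h_j.\tag{3}
$$

For fixed $(\mathcal A_j,v_j)$, these are unbiased for $y_j$, $h_j$, and $u$. Respondents in one last batch receive weight $\hat u(X_i)/b$, and all others receive weight zero.

We choose $(\mathcal A_j,v_j)$ from separate batches. This is possible because the *size* of a table's bias can be estimated much more accurately than its direction.

**Theorem 2.** For every regular fraction and every $D$ with $\exp\{(\log\ell)^3\}\le D\le s$, there are weights with

$$
\operatorname{deff}(\gamma)\le D\qquad\text{and}\qquad B(\gamma)^2\le R(\gamma)\le\frac sn\exp\big(-c\sqrt{\log D}\big).
$$

**Corollary 1.** For $D$ in this range, with maxima taken over regular fractions,

$$
\max_P\ \inf_{\operatorname{deff}(\gamma)\le D}B(\gamma)^2=\frac sn\,e^{-\Theta(\sqrt{\log D})},\qquad
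\max_P\ \inf_\gamma R(\gamma)=\frac sn\,e^{-\Theta(\sqrt{\log n})}.
$$

For independent covariates the same upper bounds hold, and the lower bounds hold with an extra factor $\sqrt{\log\log n}$ in the exponents.

## 5 Comparison to minimizing imbalance

Tuning by imbalance assumes that a larger design effect buys better balance. In our model the two eventually increase together.

**Theorem 3.** Suppose the covariates are independent.

(a) For every $r$, with probability at least $1-n^{-5}$, all $\gamma\in\mathbb R^N$ satisfy $I(\gamma)^2\ge\frac s4\sum_i\gamma_i^2$.

(b) Weights that minimize $I$, over $[0,\Gamma/n]^N$ or any larger set, satisfy $R(\gamma)\ge e^{c\sqrt{\log n}}\inf_{\gamma'}R(\gamma')$.

(c) Weights with $R(\gamma)\le\ell\cdot\inf_{\gamma'}R(\gamma')$ satisfy $\operatorname{Imb}(\gamma)\ge n^{c/\log\log n}\,s/n$.

Thus the best-balanced weights are not rate-optimal, even among weights. By Proposition 1, nearly optimal weights are far less balanced in the worst case than the true inverse propensity weights.

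## 6 Discussion

Accepting a larger design effect reduces the worst-case bias from an unknown interaction, but at a superpolynomial price. Several limitations remain.

First, the constants in the exponents do not match. For independent covariates there is also a gap of $\sqrt{\log\log n}$, and we do not know which bound is tight. For design effects below $\exp\{(\log\log n)^3\}$ we do not determine the shape of the frontier.

Second, the weights in Theorem 2 establish what is possible and are not a practical proposal. They search over all tables, split the sample many times, and may be negative. Their analysis also uses the orthogonality of interactions in a regular fraction.

Finally, the lower bounds concern estimators that are linear in the outcomes. They do not cover DRP with trees or with cross-validated outcome models. In the populations of Theorem 1, any polynomial improvement over the mean square error $s/n$ must use the outcomes non-linearly.

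## References

- Armstrong, T., M. Kolesár, and S. Kwon (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
- Athey, S., G. Imbens, and S. Wager (2018). Approximate residual balancing. *JRSS B* 80.
- Ben-Michael, E., A. Feller, and E. Hartman (2021). Multilevel calibration weighting for survey data. arXiv:2102.09052.
- Cai, T. and M. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
- Celentano, M. and M. Wainwright (2023). Challenges of the inconsistency regime. arXiv:2309.01362.
- Cytrynbaum, M. (2026). The limits of experimental design. arXiv:2608.18057.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
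- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Zeng, Z., S. Balakrishnan, Y. Han, and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## A Proofs and derivations

For weights with finite design effect, let $U_x=J\sum_{i:X_i=x}\gamma_i$ and $\beta_r(x)=\mathbb E_rU_x-1$. For every function $g$,

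$$
\mathbb E_r\sum_i\gamma_ig(X_i)-Pg=\langle\beta_r,g\rangle .
$$

Hence

$$
|\langle\beta_r,g\rangle|\le B(\gamma)\|g\|_\infty\quad\text{whenever $g$ depends on one table.}\tag{4}
$$

**Proof of Proposition 1.** Under the true inverse propensity weights, the imbalance in each interaction is a centered Poisson sum whose variance and jumps are at most $\Gamma/n$. Bernstein's inequality over at most $2^d$ interactions bounds the expected largest square by $Cd/n$. So $\operatorname{Imb}\le Cds/n$.

These weights lie in $[0,\Gamma/n]^N$, so the minimizer obeys the same bound. Its design effect is at most $n\cdot\Gamma n\cdot(\Gamma/n)^2=\Gamma^3$. Its conditional mean square error is at most $I(\gamma)^2+\sum_i\gamma_i^2$. ∎

### A.1 A least favorable regular fraction

**Lemma 1.** Let $J=2^q$ with $n\le J\le n^2$. There is a regular fraction with $J$ cells and the following property. Suppose the values $g(x)$ are independent, centered, and bounded by 2. Then $g=\mathbb E_Tg_T$, where $T$ is a uniformly random table, $g_T$ depends only on the covariates in $T$, and $\mathbb E\,\mathbb E_T\|g_T\|_\infty\le C\ell\sqrt{J/s}$.

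*Proof.* Draw $a_1,\dots,a_d$ independently and uniformly from $\mathbb F_2^q$. Let $\mathcal X=\{((-1)^{a_j\cdot w})_{j\le d}:w\in\mathbb F_2^q\}$, and identify $\chi_S$ with $\sum_{j\in S}a_j$.

Put $h=\lfloor K/2\rfloor$ and $s_0=\binom Kh\ge s/(K+1)$. For $\chi\in\mathbb F_2^q$, let $N_\chi$ count the $h$-sets $S$ with $\chi_S=\chi$, and let $N_{T,\chi}$ count those contained in $T$. Put $Z_T=\sum_\chi N_{T,\chi}^2$.

The sums over distinct non-empty sets are uniform and pairwise independent, and $\binom dh\ge(d/h)^h$ exceeds every power of $n$. By Chebyshev's inequality and a union bound, $N_\chi\ge\binom dh/(2J)$ for all $\chi$ with probability tending to one. Also $\mathbb EZ_T\le s_0+s_0^2/J\le2s_0$. We may therefore fix the $a_j$ so that all the bounds on $N_\chi$ hold and $\mathbb E_TZ_T\le4s_0$. The $a_j$ then span $\mathbb F_2^q$, so $|\mathcal X|=J$.

Define

$$
g_T=\sum_\chi w_{T,\chi}\langle g,\chi\rangle\chi,\qquad w_{T,\chi}=\frac{\binom dh N_{T,\chi}}{s_0N_\chi}\le\frac{2JN_{T,\chi}}{s_0}.
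$$

Since $\mathbb E_Tw_{T,\chi}=1$, we have $\mathbb E_Tg_T=g$. Each of the at most $s$ values of $g_T$ is a linear combination of the $g(x)$ whose squared coefficients sum to $J^{-1}\sum_\chi w_{T,\chi}^2\le4JZ_T/s_0^2$. Hoeffding's maximal inequality gives $\mathbb E\|g_T\|_\infty\le C\sqrt{\ell JZ_T}/s_0$. Averaging over $T$ completes the proof. ∎

**Proof of Theorem 1(a).** Let $m=\lceil\sqrt{\log D}\rceil$. For a large constant $C_2\ge\Gamma$, choose $t\in[C_2e^m,2C_2e^m]$ so that $J=tn$ is a power of two. Take the population from Lemma 1.

Let $r_i=1+i(\Gamma-1)/m$ for $0\le i\le m$, and let $L_i$ be the Lagrange polynomials for these nodes. Put $c_i=L_i(0)e^{r_i/t}$ and $W=\sum_i|c_i|$. Then

$$
W\le e\sum_{i=0}^m\frac{\{\Gamma m/(\Gamma-1)\}^m}{i!\,(m-i)!}\le C_1^m,
$$

where $C_1$ depends only on $\Gamma$. Under $\mathbb P_i$, let $V$ be Poisson with mean $r_i/t$. Interpolation is exact for polynomials of degree at most $m$, so

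$$
\sum_ic_i\,\mathbb P_i(V=k)=\frac{1}{t^kk!}\sum_iL_i(0)r_i^k=\mathbf 1\{k=0\},\qquad0\le k\le m.\tag{5}
$$

Draw the $r(x)$ independently, equal to $r_i$ with probability $|c_i|/W$. Let $\sigma(x)=\operatorname{sign}(c_i)$ when $r(x)=r_i$. For an independent uniform cell $X$, put $V=n_X$ and $\phi(k)=\mathbb E[U_X\mid V=k]$. Then $\phi(0)=0$.

The counts in the other cells are independent of $(r(x),n_x)$, whose law does not depend on $x$. So $U_X$ is independent of $r(X)$ given $V$. By (5),

$$
-W\,\mathbb E\langle\beta_r,\sigma\rangle=\sum_ic_i\,\mathbb E_i[1-\phi(V)]=1+\sum_ic_i\,\mathbb E_i[1-\phi(V);\,V>m].\tag{6}
$$

We next bound the last sum. By Cauchy–Schwarz, $\sum_i\gamma_i^2\ge\sum_{x:n_x>0}U_x^2/(J^2n_x)$. With Jensen's inequality this gives $\mathbb E[\phi(V)^2/V;\,V>0]\le tD$. Moreover,

$$
\mathbb E[V;\,V>m]\le\mathbb E[V(V-1)\cdots(V-m)]\le(\Gamma/t)^{m+1}.
$$

By Cauchy–Schwarz and $D\le e^{m^2}$, the last sum in (6) is at most

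$$
2W\sqrt{tD(\Gamma/t)^{m+1}}\le2\sqrt\Gamma\,(C_1^2\Gamma/C_2)^{m/2}\le\tfrac12
$$

in absolute value, once $C_2$ is large enough.

Finally, write $\sigma=\mathbb E\sigma+g$, where $\mathbb E\sigma$ is a constant function. Lemma 1 and (4) give

$$
\frac1{2W}\le|\mathbb E\langle\beta_r,\sigma\rangle|\le B(\gamma)\big(1+C\ell\sqrt{tn/s}\big).
$$

The claim follows because $tW^2\le e^{Cm}$. ∎

### A.2 Independent covariates

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $Z_l$ be independent positive semidefinite $N\times N$ matrices of norm at most $\varrho$, and suppose the eigenvalues of $\sum_l\mathbb EZ_l$ lie in $[\mu_-,\mu_+]$. For $0\le w\le1$, the eigenvalues of $\sum_lZ_l$ lie in $[(1-w)\mu_-,(1+w)\mu_+]$, except with probability $2N\exp\{-w^2\mu_-/(3\varrho)\}$.

Let $s'\in[s/2,s]$ be the number of subsets of a table that have at least $K/2$ elements.

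**Lemma 2.** There is a constant $C_3$ for which the following holds. Let $0<\delta\le1/2$, suppose $t=C_3\ell/\delta^2\le n$, and put $M=\lceil tn/s'\rceil$. Within a block of at most $C\ell^2$ covariates there are tables $T_1,\dots,T_M$ such that

$$
\mathcal A=\{\chi_S:\ |S|\ge K/2,\ S\subseteq T_l\text{ for some }l\}
$$

has exactly $p=Ms'$ elements. Moreover, let $k(x,y)=p^{-1}\sum_{\chi\in\mathcal A}\chi(x)\chi(y)$ and $\mathbf k=(k(X_i,X_{i'}))_{i,i'}$. For every $r$, $\|\mathbf k-\mathrm{Id}\|_{\rm op}\le\delta$ with probability at least $1-n^{-5}$.

*Proof.* A sample with any $r$ is a thinning of a sample with $r\equiv\Gamma$, and the norm bound passes to principal submatrices. So we may take $r\equiv\Gamma$.

Form $K$ groups of $q=\lceil C\ell\rceil$ covariates. Draw the tables independently, each taking one uniform covariate from every group. Two tables share at least $K/2$ covariates with probability at most $2^Kq^{-K/2}$, which is smaller than every power of $1/n$. Hence $|\mathcal A|=Ms'$ with probability tending to one.

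By Chernoff and Hoeffding bounds, the sample has the following three properties with probability at least $1-n^{-7}$:

- $N\le2\Gamma n$.
- Every cell of each of the $q^K$ possible tables holds at most $2\Gamma n/s$ respondents.
- For all $i\ne i'$, the average of $X_{ij}X_{i'j}$ over the covariates $j$ in any group is at most $2^{-6/a}$ in absolute value.

Condition on such a sample, and let $\mathbf k_T$ have entries $s'^{-1}\sum_{S\subseteq T,|S|\ge K/2}\chi_S(X_i)\chi_S(X_{i'})$. This matrix is positive semidefinite with unit diagonal. It is dominated by $s/s'$ times the matrix indicating that $i$ and $i'$ share a cell of $T$, so its norm is at most $4\Gamma n/s$.

The groups are sampled independently, so the off-diagonal entries of $\mathbb E_T\mathbf k_T$ are at most $2^{-3K/a}\le n^{-3}$ in absolute value. Thus $\|\mathbb E_T\mathbf k_T-\mathrm{Id}\|_{\rm op}\le\delta/4$.

Apply matrix Chernoff to $M^{-1}\sum_l\mathbf k_{T_l}$ with $\varrho=4\Gamma/t$ and $w=\delta/4$. For large $C_3$, this average is within $\delta$ of the identity except with probability $n^{-7}$. The total failure probability is at most $2n^{-7}$, and Markov's inequality over the tables gives a fixed choice with both properties. ∎

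**Proof of Theorem 1(b).** Set

$$
\varepsilon=\ell^{-2},\qquad m=2+\big\lfloor\sqrt{\log D/\log\ell}\big\rfloor,\qquad\delta=\varepsilon^3D^{-1/(2m-2)}.
$$

Then $m\le\sqrt\ell$ and

$$
t=C_3\ell/\delta^2\le C_3\ell^{13}\exp\big(\sqrt{\log D\cdot\log\ell}\big)\le n.
$$

Since $d\ge\ell^3$, we can apply Lemma 2 in $m$ disjoint blocks, obtaining $\mathcal A_j$, $k_j$, and $\mathbf k_j$. Let $\Omega$ be the event that $\|\mathbf k_j-\mathrm{Id}\|_{\rm op}\le\delta$ for all $j$. It depends only on the sample, and $\mathbb P(\Omega^c)\le n^{-4}$ for every $r$.

*Step 1: the prior.* With independent standard normal coefficients $\theta_\chi$, define

$$
G_j=p^{-1/2}\sum_{\chi\in\mathcal A_j}\theta_\chi\chi .
$$

For each $x$, the vector $G(x)$ is standard normal in $\mathbb R^m$. Also $\mathbb E\,G_j(x)G_j(y)=k_j(x,y)$ and $PG_j=0$.

Let $\Sigma$ be the $m\times m$ tridiagonal matrix with diagonal entries 1 and adjacent entries $\varepsilon$. Let $\psi_0$ be the density of $\mathcal N(\varepsilon e_1,\Sigma)$ relative to $\mathcal N(0,\mathrm{Id})$, and let $\psi$ be $\psi_0$ clipped to $[1/\Gamma,\Gamma]$. We take $r=\psi\circ G$.

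Put $z(g)=\Sigma^{-1}(g-\varepsilon e_1)$ and $z_{m+1}=0$. Then

$$
\partial_j\log\psi_0=g_j-z_j=\varepsilon(z_{j-1}+z_{j+1}),\qquad 2\le j\le m.\tag{7}
$$

Because $\|\Sigma^{-1}-\mathrm{Id}\|_{\rm op}\le4\varepsilon$, we have $|\log\psi_0(g)|\le C\varepsilon(|g|^2+m)$ and $|\nabla\log\psi_0(g)|\le C\varepsilon(1+|g|)$. Clipping therefore occurs only if $|g|^2\ge c\ell^2$, an event of standard normal probability at most $e^{-c\ell^2}$. Writing $\Delta=\nabla\log\psi-\nabla\log\psi_0$, Cauchy–Schwarz gives, under the standard normal law,

$$
\mathbb E|\Delta|^2+\mathbb E|\nabla\psi-\nabla\psi_0|^2\le e^{-c\ell^2},\qquad\mathbb E|\nabla\psi_0|^2\le C.\tag{8}
$$

*Step 2: a recursion for posterior means.* Given the respondents' covariates, $\theta$ has density proportional to

$$
e^{-|\theta|^2/2}\,e^{-nP(\psi\circ G)}\prod_i\psi(G(X_i)).
$$

This density is locally Lipschitz, and it and its gradient have Gaussian tails. So every directional derivative of its logarithm has posterior mean zero. The direction $(p^{-1/2}\chi(x))_{\chi\in\mathcal A_j}$ changes $G_j(y)$ at rate $k_j(x,y)$. Hence

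$$
G_j(x)-\sum_ik_j(x,X_i)\,\partial_j\log\psi(G(X_i))+E_j(x)
$$

has posterior mean zero, where $E_j=(n/p)\,\Pi_{\mathcal A_j}(\partial_j\psi\circ G)$.

Let $\bar z_j,\bar\Delta_j,\bar E_j\in\mathbb R^N$ be the posterior means of $z_j\circ G$, $\Delta_j\circ G$, and $E_j$ at $X_1,\dots,X_N$. Taking $x=X_1,\dots,X_N$ and using (7),

$$
\bar z_j=\varepsilon(\mathbf k_j-\mathrm{Id})(\bar z_{j-1}+\bar z_{j+1})+\mathbf k_j\bar\Delta_j-\bar E_j,\qquad2\le j\le m.\tag{9}
$$

*Step 3: the term $E_j$ is negligible.* Fix $j\ge2$, and expand $\Phi=\partial_j\psi_0$ in orthonormal Hermite polynomials with coefficients $c_\alpha$. The $j$th marginal of $\mathcal N(\varepsilon e_1,\Sigma)$ is standard normal, so $\mathbb E[\psi_0\mid g_j]=1$ and $\mathbb E[\Phi\mid g_j]=0$. Therefore $c_\alpha=0$ unless $\alpha_l\ge1$ for some $l\ne j$.

Let $y,y'$ be uniform covariate vectors that agree on block $j$ and are otherwise independent. The projection $\Pi_{\mathcal A_j}$ factors through conditional expectation given block $j$. By Mehler's formula,

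$$
\mathbb E\|\Pi_{\mathcal A_j}(\Phi\circ G)\|^2\le\mathbb E\big[\Phi(G(y))\Phi(G(y'))\big]=\sum_\alpha c_\alpha^2\prod_{l\ne j}\mathbb E\big[k_l(y,y')^{\alpha_l}\big]\le\frac Cp.
$$

The last step uses (8) and the facts that, for $l\ne j$, $|k_l|\le1$, $\mathbb Ek_l(y,y')=0$, and $\mathbb Ek_l(y,y')^2=1/p$. Since $p\ge n$, a second use of (8) gives $\mathbb E\|E_j\|^2\le C/n$.

*Step 4: decay along the chain.* Every function $w(\theta,x)$ satisfies $\mathbb E\sum_iw(\theta,X_i)^2\le\Gamma n\,\mathbb E\|w\|^2$. By Jensen's inequality the same bound holds for its posterior means.

Define $\kappa_j^2=n^{-1}\mathbb E[|\bar z_j|^2;\Omega]$. Then $\kappa_j\le C$ for all $j$. By (8), (9), and Step 3,

$$
\kappa_j\le\varepsilon\delta(\kappa_{j-1}+\kappa_{j+1})+Cn^{-1/2},\qquad2\le j\le m.
$$

Consequently $\max_{l\ge j}\kappa_l\le\delta\max_{l\ge j-1}\kappa_l+Cn^{-1/2}$. Iterating gives $\kappa_m\le C\delta^{m-1}+Cn^{-1/2}$.

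*Step 5: the bias.* Let $F=z_m\circ G$. On $\Omega$, we condition on the sample and apply Cauchy–Schwarz. On $\Omega^c$, we apply Hölder's inequality with $\mathbb E(\sum_iF(X_i)^2)^2\le Cn^2$. This gives

$$
\Big|\mathbb E\sum_i\gamma_iF(X_i)\Big|\le\sqrt D\,\big(\kappa_m+C\,\mathbb P(\Omega^c)^{1/4}\big)\le C\varepsilon^{3(m-1)}+Cn^{-a/2}\le\frac{\varepsilon^m}2.
$$

Here we used $D\le n^{1-a}$, $3(m-1)\ge m+1$, and $\varepsilon^m=n^{-o(1)}$.

On the other hand, $PF=z_m(0)=-\varepsilon(\Sigma^{-1})_{m1}$. The cofactor formula and Hadamard's inequality give $|PF|=\varepsilon^m/\det\Sigma\ge\varepsilon^m$. Thus $|\mathbb E\langle\beta_r,F\rangle|\ge\varepsilon^m/2$.

Now $F=z_m(0)+\sum_j(\Sigma^{-1})_{mj}G_j$, where $|z_m(0)|\le1$ and $\sum_j|(\Sigma^{-1})_{mj}|\le2$. Each $G_j$ is $M^{-1/2}$ times a sum of $M$ functions of single tables. Each of those functions takes at most $s$ values, all standard normal, so its expected supremum norm is at most $C\sqrt\ell$. By (4),

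$$
\varepsilon^m/2\le CB(\gamma)\sqrt{M\ell}.
$$

Since $M\le4tn/s$, we obtain $B(\gamma)^2\ge c\,\varepsilon^{2m}s/(tn\ell)$. Substituting $\varepsilon$, $m$, and $t$ proves the claim. ∎

### A.3 Construction of the weights

**Lemma 3.** Let $y$ be an unknown function with known bounds $\|y\|\le\omega\le1$ and $\|y\|_\infty\le H$. Suppose we observe $(2d+1)L$ independent copies of a random function $\hat y$ that has mean $y$ and satisfies $\operatorname{Var}\langle\hat y,g\rangle\le H^2\|g\|^2/b$ for all $g$. Let $\tau^2\ge32\sqrt s\,H^2/b$, and put $t=8ds\omega^2/(\tau^2b)$.

Then we can compute a set of interactions $\mathcal A$ and a function $v$ that always satisfy $|\mathcal A|\le tb$ and $\|v\|\le1$. Except with probability $(d+1)2^de^{-L/8}$, the function $h=\Pi_{\mathcal A}y+v$ satisfies

$$
\|h\|\le\omega,\qquad\|h\|_\infty\le H(1+4\sqrt t),\qquad\|h-y\|_*\le2\tau.
$$

*Proof.* We first choose $\mathcal A$. Put $\lambda=\tau^2/(8\omega^2)$. Start with $\mathcal A$ empty and all tables *open*, and repeat the following two steps $d$ times, stopping early if no table is open.

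1. Add to $\mathcal A$ every interaction that belongs to $\mathcal I_T$ for at least a fraction $\lambda$ of the open tables.
2. For each open $T$, let $Q_T=\Pi_{\mathcal I_T\setminus\mathcal A}$. Estimate $q_T=\|Q_Ty\|^2$ by the median of $\langle Q_T\hat y,Q_T\hat y'\rangle$ over $L$ fresh pairs of copies, using the same pairs for all tables. Close $T$ if the estimate is at most $\tau^2/2$.

Each round adds at most $s/\lambda$ interactions, so $|\mathcal A|\le tb$.

Each inner product in step 2 has mean $q_T$. Since $s\ge64$, its variance is at most

$$
2q_TH^2/b+sH^4/b^2\le(q_T+\tau^2)^2/256 .
$$

By the Chebyshev and Hoeffding inequalities, the median is within $(q_T+\tau^2)/8$ of $q_T$, except with probability $e^{-L/8}$. Suppose this holds for every table in every round. Then tables with $q_T\le\tau^2/4$ are closed. Every closed table has $q_T\le\tau^2$, and this persists as $\mathcal A$ grows.

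After step 1, the average of $q_T$ over open tables is at most $\lambda\|y\|^2\le\tau^2/8$. So fewer than half of them stay open, and none remains after $d$ rounds. Thus $\|y-\Pi_{\mathcal A}y\|_*\le\tau$.

We next choose $v$. Let $\tilde h(x)$ be the median of $\Pi_{\mathcal A}\hat y(x)$ over the last $L$ copies. Each has variance at most $H^2|\mathcal A|/b\le H^2t$. Hence $\|\tilde h-\Pi_{\mathcal A}y\|_\infty\le2H\sqrt t$, except with probability $2^de^{-L/8}$. Let $v$ minimize $\|v\|$ subject to

$$
\Pi_{\mathcal A}v=0,\qquad\|v\|\le1,\qquad\|v\|_*\le\tau,\qquad\|\tilde h+v\|_\infty\le H(1+2\sqrt t),
$$

and set $v=0$ if these constraints are infeasible.

On the events above, $y-\Pi_{\mathcal A}y$ is feasible. Therefore $\|h\|^2=\|\Pi_{\mathcal A}y\|^2+\|v\|^2\le\|y\|^2$. The other two bounds follow from the triangle inequality. ∎

**Proof of Theorem 2.** Let $m=\lceil\ell/\log(1/\rho)\rceil$ and $L=\lceil d\ell^2\rceil$. Use $n/b=(2d+1)Lm^2+m+1\le\ell^C$ batches. For a small constant $c_0>0$, define

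$$
\Lambda=e^{c_0\sqrt{\log D}},\qquad\tau^2=\frac s{\Lambda b},\qquad t_j=8d\Lambda\rho^{2j},\qquad H_0=1,\qquad H_{j+1}=H_j(1+5\sqrt{t_j}).
$$

Because $\log D\ge(\log\ell)^3$, $\Lambda$ exceeds every fixed power of $\ell$. In particular $t_0\le\Lambda^2$. Only $O(\log t_0)$ of the $t_j$ exceed one, and the rest decay geometrically, so $\log H_m\le C\log^2t_0$. Choose $c_0$ so that $H_m\le D^{1/8}$. Then $\Lambda H_m^2\le D^{1/3}\le\sqrt s/32$, which is the condition on $\tau$ in Lemma 3.

We choose the pairs $(\mathcal A_j,v_j)$ in order, conditioning on all earlier choices. We maintain

$$
\|y_j\|\le\rho^j,\qquad\|y_j\|_\infty\le H_j,\qquad\operatorname{Var}\langle\hat y_j,g\rangle\le H_j^2\|g\|^2/b\quad\text{for all }g.\tag{10}
$$

This holds for $j=0$. At stage $j$, generate independent copies of $\hat y_j$ by running (3) on fresh batches, and apply Lemma 3 with $\omega=\rho^j$ and $H=H_j$.

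If the conclusion of the lemma holds, the first two bounds in (10) pass to $j+1$. In addition, for every $x$,

$$
\mathbb E\hat h_j(x)^2\le H_j^2\{(1+4\sqrt{t_j})^2+t_j\}\le H_{j+1}^2.\tag{11}
$$

Since $\operatorname{Var}\langle\hat r,g\rangle=\langle r,g^2\rangle/b$, the law of total variance gives

$$
\operatorname{Var}\langle\hat y_{j+1},g\rangle=\operatorname{Var}\langle\hat h_j,(1-\eta r)g\rangle+\frac{\eta^2}b\mathbb E\langle r,\hat h_j^2g^2\rangle\le(\rho^2+\eta^2\Gamma)\frac{H_{j+1}^2\|g\|^2}b.
$$

As $\eta^2\Gamma=1-\rho$, the third bound in (10) also passes to $j+1$.

Now run (3) once more on fresh batches, and weight the last batch by $\hat u(X_i)/b$. Condition on choices for which all stages succeeded. By (11), $\mathbb E\hat u(x)^2\le m^2H_m^2$ for every $x$. Hence

$$
n\,\mathbb E\sum_i\gamma_i^2=\frac nb\,\mathbb E\langle r,\hat u^2\rangle\le\ell^CD^{1/4}\le D/2.
$$

By (2), the bias $\langle ru-1,f\rangle$ is at most $2m\tau+\rho^m\le2m\tau+1/n$ in absolute value. By (10) and (11), the variance is at most

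$$
b^{-1}\mathbb E\langle r,\hat u^2\rangle+\operatorname{Var}\langle\hat u,rf\rangle\le Cm^2H_m^2/b.
$$

Since $H_m^2\le s/\Lambda$, the conditional mean square error is at most $\ell^Cs/(\Lambda n)\le s/(2n\sqrt\Lambda)$.

It remains to account for failed stages. Some stage fails with probability at most $m(d+1)2^de^{-L/8}\le e^{-cd\ell^2}$. Whatever choices were made, $\|v_j\|\le1$ and $\mathbb E(1-\eta\hat r(x))^2\le2^{d+1}$. So in the final run,

$$
\mathbb E\|\hat h_{j+1}\|^2\le2^{d+2}\,\mathbb E\|\hat h_j\|^2+2,
$$

and therefore $\mathbb E\|\hat u\|^2\le e^{Cd\ell}$. Failures thus add at most $e^{-cd\ell^2}$ to the design effect and to the mean square error. This proves the theorem with $c=c_0/2$. ∎

**Proof of Corollary 1.** The upper bounds are Theorem 2, with $D=s$ for the mean square error. The lower bounds on the bias are Theorem 1, whose factor $\ell^{-C}$ is absorbed into the exponential in this range of $D$.

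For the mean square error, use the population in Theorem 1 for $D=s$. If $\operatorname{deff}(\gamma)>s$, then (1) gives $R(\gamma)\ge s/n$. Otherwise Theorem 1 applies. ∎

### A.4 Imbalance

**Proof of Theorem 3.** Apply Lemma 2 with $\delta=1/2$, and let $\Omega$ be its event. On $\Omega$, every $\gamma$ satisfies

$$
M\,I(\gamma)^2\ge\sum_{\chi\in\mathcal A}\Big(\sum_i\gamma_i\chi(X_i)\Big)^2=p\,\gamma^\top\mathbf k\gamma\ge\frac{Ms}4\sum_i\gamma_i^2 .
$$

This proves (a).

Suppose next that $\operatorname{Imb}(\gamma)\le\xi s/n$ with $1\le\xi\le s/4$. The weights $\gamma\mathbf 1_\Omega$ have design effect at most $4\xi$ and mean square error at most $R(\gamma)+n^{-5}$. Theorem 1(b) and (1) give

$$
R(\gamma)\ge\ell^{-C}\,\frac sn\exp\big(-C\sqrt{\log(4\xi)\cdot\log\ell}\big).\tag{12}
$$

By Theorem 2, $\inf_{\gamma'}R(\gamma')\le(s/n)e^{-c\sqrt\ell}$.

For the minimizers in (b), Proposition 1 allows $\xi=Cd$. Then (12) gives $R(\gamma)\ge\ell^{-C}s/n$, which proves (b).

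For (c), take $\xi=n^{c'/\log\ell}$ with $c'$ a small enough constant. The right side of (12) then exceeds $\ell\,(s/n)e^{-c\sqrt\ell}$. The weights in (c) must therefore have $\operatorname{Imb}(\gamma)>\xi s/n$. ∎
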